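\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ps}{\hat{\bm p}^{*}_{n}}
\newcommand{\pb}{\bar{\bm p}_{n}}

\title{A short proof of the limit theorem for a monotone probability mass function estimator with known flat regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Anevski and Pastukhov that the maximum likelihood estimator of a monotone probability mass function with known flat regions is consistent and asymptotically normal in $l_2$. One perturbation of the likelihood and one comparison vector reduce the theorem, for finite and infinite support alike, to the finite-dimensional central limit theorem.
\end{abstract}

\section{Introduction}
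This paper gives an elementary proof of a limit theorem for monotone discrete distributions. Likelihood estimation of a monotone density goes back to Grenander \cite{Gr}, and its behaviour on flat regions was found by Carolan and Dykstra \cite{CD}. Jankowski and Wellner \cite{JW} developed the theory for mass functions. Our starting point is the paper of Anevski and Pastukhov \cite{AP}, who built known flat regions into the estimator. We prove their main result, \cite[Theorem 1]{AP}, without additional assumptions.

Let $\bm p$ be a decreasing probability mass function with support $\{i\in\mathbb N_+: i\le k\}$, where $k\le\infty$ and ``decreasing'' is meant in the weak sense. Its flat regions $B_1,B_2,\dots$ are its maximal intervals of constancy, listed from left to right, and there are $m\le\infty$ of them. The region $B_j$ has $w_j<\infty$ points, at which $\bm p$ takes the value $p'_j$, so that
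\[
p'_1>p'_2>\cdots,\qquad \sum_j w_jp'_j=1 .
\]
We write $l_2$ for the square summable vectors indexed by the support, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put
\begin{align*}
\mathcal C&=\{\bm g\in l_2:\ \bm g\text{ is decreasing and constant on each }B_j\},\\
\mathcal F^*&=\{\bm f\in\mathcal C:\ \bm f\text{ is a probability mass function}\}.
\end{align*}
Let $X_1,\dots,X_n$ be an i.i.d.\ sample from $\bm p$, in which the value $i$ occurs $n_i$ times. The maximum likelihood estimator (MLE) of \cite{AP} is
\begin{equation}\label{mle}
\ps=\operatorname*{argmax}_{\bm f\in\mathcal F^*}L(\bm f),\qquad L(\bm f)=\prod_i f_i^{n_i}.
\end{equation}

It is computed from the grouped frequencies. Let $\bm A$ be the $k\times m$ matrix with entries $A_{ij}=1\{i\in B_j\}$, and set
\[
\hat p'_{n,j}=\frac1{nw_j}\sum_{i\in B_j}n_i,\qquad \pb=\bm A\hat{\bm p}'_n .
\]
Thus $\pb$ is the empirical mass function averaged over each region. The weighted isotonic regression $\hat{\bm p}'^{G}_n$ is the minimiser of
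\begin{equation}\label{iso}
\sum_j w_j(\hat p'_{n,j}-f'_j)^2=\|\pb-\bm A\bm f'\|^2
\end{equation}
over all $\bm f'$ with $\bm A\bm f'\in\mathcal F^*$. The theorem says that $\ps=\bm A\hat{\bm p}'^{G}_n$ is consistent and asymptotically normal with covariance
\begin{equation}\label{cov}
\Sigma^*=\bm A\Sigma\bm A^T,\qquad \Sigma_{js}=\delta_{js}\frac{p'_j}{w_j}-p'_jp'_s .
\end{equation}
(The primes in $\Sigma$ appear in Lemma 3 of \cite{AP} and are left implicit in Theorem 1 there.)

The proof in \cite{AP} has three parts. It quotes the identification of the MLE with an isotonic regression from \cite{BBBB,RWD}. It obtains a limit theorem for $\hat{\bm p}'_n$ in $l_2$ from a tightness criterion, Prokhorov's theorem and an identification of the subsequential limits. Finally, it argues that $\PP(\ps=\pb)\to1$. This last statement holds for finite support but can fail for infinite support, as we show in Section \ref{sec:3}.

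Other known methods do handle infinite support. For the Grenander estimator, Jankowski and Wellner \cite[Theorem 3.8]{JW} find local limits from the least concave majorant and then prove tightness. Their result contains the case where all $w_j=1$. In later work, Anevski and Pastukhov \cite[Theorem 3]{AP2} transfer a limit theorem in $l_2$ from an estimator to its isotonic regression over a countable pre-ordered set. The shortest earlier route known to us is to identify the MLE with a projection, compute the tangent cone at $\bm p$, and combine the Hilbert space central limit theorem with Zarantonello's directional derivative of a projection \cite{Za} and the functional delta method; see Fang and Santos \cite{FS}.

We use none of these results. Our proof has two steps.
\begin{enumerate}
\item Tilting a maximiser $\bm f$ of $L$ by $e^{t(\bm g-\bm f)}$ preserves monotonicity. This shows that every $\bm g\in\mathcal C$ is at least as close to $\ps$ as to $\pb$.
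\item We take $\bm g$ equal to $\pb$ on the first $r$ regions and to $\bm p$ on the rest. This one choice removes both the order restriction and the infinite dimension.
\end{enumerate}
Apart from the existence of Gaussian sequences, the only results quoted in the proof are the weak law of large numbers, the central limit theorem in $\mathbb R^d$, and the fact that weak convergence in a metric space can be tested on bounded Lipschitz functions \cite[Lemma 18.9]{vdV}.

The inequality in the first step is classical in isotonic regression \cite[Chapter 1]{RWD}, and exponential perturbations are a standard tool for log-concave likelihoods \cite{DR}. The second step ends with the usual approximation argument \cite[Theorem 3.2]{Bi}. It uses the same tail variance bound as the tightness proofs in \cite{JW,AP}, and the same finitely supported directions that one would use to compute the tangent cone. The contribution here is the choice of the tilt and of the comparison vector, which makes the surrounding theory unnecessary.

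Section \ref{sec:2} contains the whole proof: the first step is Lemma \ref{lem:char} and the second gives Theorem \ref{thm}. Section \ref{sec:3}, which is not needed for the theorem, compares $\ps$ with $\pb$ and with the Grenander estimator.

\section{Proof of the characterisation and of the limit theorem}\label{sec:2}
We first derive from the likelihood the one property of $\ps$ that we need. Note that the vector $\bm g$ below is not required to sum to one.

\begin{lem}\label{lem:char}
The MLE $\ps$ exists, is unique and equals $\bm A\hat{\bm p}'^{G}_n$. For every $\bm g\in\mathcal C$,
\begin{equation}\label{pyth}
\|\ps-\bm g\|^2+\|\ps-\pb\|^2\le\|\pb-\bm g\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Choose a finite $J$ such that the sample lies in $B_1\cup\dots\cup B_J$. Restricting a member of $\mathcal F^*$ to this finite set and renormalising keeps it in $\mathcal F^*$ and does not decrease $L$. So a maximiser $\bm f$ exists by compactness, and $L(\bm f)\ge L(\bm p)>0$.

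Let $\bm g\in\mathcal C$, $\bm h=\bm g-\bm f$ and $0\le t\le1$. Since $x\mapsto xe^{-tx}$ is increasing on $[0,1]$, both factors on the right of
\[
f_ie^{th_i}=\bigl(f_ie^{-tf_i}\bigr)\,e^{tg_i}
\]
are nonnegative, decreasing in $i$ and constant on each region. Dividing by $c(t)=\sum_if_ie^{th_i}$ therefore gives a member $\bm f_t$ of $\mathcal F^*$. As $\bm h$ is constant on each region, $n^{-1}\sum_in_ih_i=\langle\pb,\bm h\rangle$, and so
\[
0\ge\frac1n\log\frac{L(\bm f_t)}{L(\bm f)}=t\langle\pb,\bm h\rangle-\log c(t).
\]
Since $\bm h$ is bounded, $c(t)=1+t\langle\bm f,\bm h\rangle+O(t^2)$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle\pb-\bm f,\bm h\rangle\le0$. Hence
\[
\|\pb-\bm g\|^2=\|(\pb-\bm f)-\bm h\|^2\ge\|\pb-\bm f\|^2+\|\bm g-\bm f\|^2 ,
\]
which is (\ref{pyth}). In particular, any maximiser is the unique point of $\mathcal F^*$ nearest to $\pb$, which by (\ref{iso}) is $\bm A\hat{\bm p}'^{G}_n$.
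\end{proof}

The limit theorem now follows from two choices of $\bm g$.

\begin{theorem}\label{thm}
For every $k\le\infty$, the estimator $\ps=\bm A\hat{\bm p}'^{G}_n$ satisfies
\[
\ps\stackrel{p}{\to}\bm p
\qquad\text{and}\qquad
\sqrt n(\ps-\bm p)\stackrel{d}{\to}\mathcal N(\bm 0,\Sigma^*)
\]
in $l_2$, with $\Sigma^*$ given by (\ref{cov}).
\end{theorem}

\begin{proof}
Put $Y_n=\sqrt n(\ps-\bm p)$ and $Z_n=\sqrt n(\pb-\bm p)$. The vector $\pb$ is the average of $n$ i.i.d.\ vectors, the $l$-th of which equals $1\{X_l\in B_j\}/w_j$ on $B_j$. These have mean $\bm p$ and covariance $\Sigma^*$. Let $V$ be a centred Gaussian sequence with the same covariance. For a finite $r\le m$, let $P_r$ set the coordinates outside $B_1\cup\dots\cup B_r$ to zero. Summing variances gives
\begin{equation}\label{tail}
\E\|Z_n-P_rZ_n\|^2=\E\|V-P_rV\|^2=\sum_{j>r}w_j\Sigma_{jj}\le\sum_{j>r}p'_j=:\tau_r .
\end{equation}
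Since $\tau_0\le1$, the case $r=0$ shows that $V\in l_2$ almost surely. Together with (\ref{pyth}) for $\bm g=\bm p$, it also gives $\E\|\ps-\bm p\|^2\le1/n$, which proves consistency.

Now fix $r\ge1$ and take
\[
\bm g_n=\bm p+P_r(\pb-\bm p).
\]
Choose $\delta>0$ such that $2\delta\le p'_j-p'_{j+1}$ for all $j\le r$ with $j<m$. On the event
\[
D_n=\Bigl\{\max_{j\le r}|\hat p'_{n,j}-p'_j|\le\delta\Bigr\}
\]
we have $\bm g_n\in\mathcal C$, and $\PP(D_n)\to1$ by the law of large numbers. By (\ref{pyth}) with $\bm g=\bm g_n$,
\begin{equation}\label{key}
\|Y_n-P_rZ_n\|\le\|Z_n-P_rZ_n\|\qquad\text{on }D_n .
\end{equation}
For any $1$-Lipschitz function $\phi:l_2\to[-1,1]$, (\ref{tail}) and (\ref{key}) give
\[
|\E\phi(Y_n)-\E\phi(V)|\le2\PP(D_n^c)+|\E\phi(P_rZ_n)-\E\phi(P_rV)|+2\sqrt{\tau_r}.
\]
As $n\to\infty$ the first term on the right tends to zero, and so does the second, by the finite-dimensional central limit theorem. The third is zero for $r=m$ if $m<\infty$, and tends to zero as $r\to\infty$ otherwise. Hence $\E\phi(Y_n)\to\E\phi(V)$, and so $Y_n\stackrel{d}{\to}V$.
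\end{proof}

\section{Comparison with other estimators}\label{sec:3}
The same vector $\bm g_n$ shows that $\ps$ and $\pb$ are equivalent in mean square. This gives the limiting $l_2$ risk found in \cite[Lemma 5]{AP}, without a uniform integrability argument.

\begin{lem}\label{lem:risk}
As $n\to\infty$,
\[
n\E\|\ps-\pb\|^2\to0
\qquad\text{and}\qquad
n\E\|\ps-\bm p\|^2\to\sum_jp'_j(1-w_jp'_j).
\]
\end{lem}

\begin{proof}
We keep the notation of the last proof. Hoeffding's inequality \cite{Ho} states that an average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2}$. Thus $\PP(D_n^c)\le2re^{-2n\delta^2}$. On $D_n$ we have $\|\ps-\pb\|\le\|\pb-\bm g_n\|$ by (\ref{pyth}). On $D_n^c$ we use that the squared distance between two mass functions is at most $2$. By (\ref{tail}),
\[
n\E\|\ps-\pb\|^2\le\tau_r+4nre^{-2n\delta^2}.
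\]
The first claim follows, since $\tau_r$ can be made arbitrarily small. The second follows from the first by Minkowski's inequality, because $\E\|Z_n\|^2=\sum_jp'_j(1-w_jp'_j)$ for every $n$.
\end{proof}

For the Grenander estimator the corresponding limit is $\sum_j\sum_{s=1}^{w_j}p'_j(1/s-p'_j)$, by \cite[Corollary 4.1 and Proposition 4.5]{JW}. Knowing the flat regions therefore lowers the limiting risk by $\sum_jp'_j\sum_{s=2}^{w_j}1/s$, which is positive unless $\bm p$ is strictly decreasing.

Finally, the equivalence in Lemma \ref{lem:risk} cannot be replaced by $\PP(\ps=\pb)\to1$, the statement used in the proof of \cite[Lemma 4]{AP}. Take $p_i=1/(i(i+1))$, so that all $w_j=1$, and let $s=\lceil n^{2/3}\rceil$. Then
\[
\PP(n_s>0)\le np_s\le n^{-1/3}\to0,\qquad
\PP\Bigl(\max_{l\le n}X_l\le s\Bigr)=\Bigl(1-\frac1{s+1}\Bigr)^n\to0 .
\]
With probability tending to one, $\pb$ therefore vanishes at $s$ and is positive at a later point, so it is not decreasing. In this example $\PP(\ps=\pb)\to0$, while Theorem \ref{thm} still applies.

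\end{document}
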